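\documentclass[conference]{IEEEtran}
\usepackage{times,amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\nd{\noindent}
\newcommand\qed{\rule{1mm}{2mm}\medskip}
\newcommand\ff{{\mathbb F}}
\newcommand\cC{{\mathcal C}}
\newcommand\cF{{\mathcal F}}
\newcommand\cG{{\mathcal G}}
\newcommand\cH{{\mathcal H}}

\begin{document}

\title{The Tamo--Barg Rate Bound Is Tight up to Constant Factors for Array Codes with Symbol Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array code has symbol availability $(r,t)$ if every entry of a codeword can be computed from each of $t$ disjoint sets of $r$ other columns, where the sets may depend on the entry. The Tamo--Barg bound on the rate of locally recoverable codes remains valid for such codes. We show that if the size of the columns is unrestricted, this bound gives both the optimal rate and the optimal redundancy up to absolute constant factors, for all $r$ and $t$ and over every finite field. In particular, the optimal rate is $\Theta(t^{-1/r})$, and for $2\le t\le 2^r$ the optimal redundancy is $\Theta((\log t)/r)$. For an arbitrary pattern of possibly overlapping recovering sets of size at most $r$, we show that the optimal rate equals the expectation threshold of the pattern up to a factor $O(\log r)$. The optimal rate of scalar codes is not determined here.
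\end{abstract}

\section{Introduction}
Codes with several disjoint recovering sets allow a storage system to serve many simultaneous requests for the same data. The basic question is how much storage this property costs. Tamo and Barg \cite{TB}, see also \cite{TBF}, proved the following bound.

\begin{theorem}[\cite{TB}]\label{thm:TB}
If every coordinate of a code has $t$ disjoint recovering sets of size $r$, then its rate $R$ satisfies
\begin{equation}\label{eq:TB}
R\le B(r,t):=\prod_{j=1}^t\Big(1+\frac1{jr}\Big)^{-1}\le (t+1)^{-1/r}.
\end{equation}
\end{theorem}

For large $r$ this bound forces a redundancy $1-R$ of only about $(\ln t)/r$, and it allows constant rate with $t$ exponential in $r$. The published constructions are far from this. Products of single-parity-check codes, suggested in \cite{TB} to be optimal for small $t$, have rate $(r/(r+1))^t$. The codes of \cite{WZ} improve this to $r/(r+t)$, which is optimal among linear codes for $t=2$ \cite{PLK}. Both have redundancy about $t/r$ when $t\ll r$. Balaji and Kumar \cite{BK} showed that, for fixed $t$ and $r\to\infty$, redundancy $(1-o(1))t/r$ is necessary for linear codes with strict availability; see also \cite{KC}. Locally correctable codes \cite{KSY,KMRS} achieve constant rate with $t$ superpolynomial, but only quasipolynomial, in $r$.

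The proof of \eqref{eq:TB} never uses the assumption that a storage node holds a single symbol. We show that once this assumption is dropped, the bound has the correct order for all values of the parameters.

An \emph{array code} is a subset $\cC\subset(\ff_q^\ell)^n$. Its codewords are $\ell\times n$ arrays, and column $i$ is stored on node $i\in[n]$. The rate is $R=(\log_q|\cC|)/(n\ell)$, and the distance is counted in columns. A set $S\subset[n]\setminus\{i\}$ is a \emph{recovering set} for an entry of column $i$ if any two codewords that agree in the columns of $S$ agree in this entry.

\vspace*{.1in}
\nd{\sc Definition:} A \emph{pattern} is a nonempty family $\cF$ of nonempty subsets of a finite set $V$. An array code \emph{has pattern} $\cF$ if for every $i\in[n]$ and every entry of column $i$ there is an injection $\varphi:V\to[n]\setminus\{i\}$ such that all the sets $\varphi(F)$, $F\in\cF$, are recovering sets for this entry. If $\cF$ is a partition of $V$ into $t$ sets of size $r$, the code is said to have \emph{symbol availability} $(r,t)$.

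\vspace*{.1in}
Symbol availability of array codes was studied by Silberstein, Etzion and Schwartz \cite{SES}. For $\ell=1$ it is the property considered in \cite{TB}. For $\ell>1$ it is weaker than node availability, in which all the entries of a column must use the same recovering sets. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $r\ge2$, $t\ge1$ and $B=B(r,t)$. Every array code with symbol availability $(r,t)$ has rate at most $B$. Conversely, for every finite field and every $n\ge rt+90r^4(2t)^{2/3}$ there is a linear array code of length $n$ with $\ell\le n!$ and symbol availability $(r,t)$ whose rate satisfies
\begin{equation}\label{eq:main}
R\ge \frac{B}{400}\quad\text{and}\quad 1-R\le160\,(1-B).
\end{equation}
\end{theorem}

For $r=1$ the bound is met by the repetition code. The codes in Theorem \ref{thm:main} come from a construction that applies to any pattern.

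\begin{theorem}\label{thm:gen}
Let $\cF$ be a pattern on $V$ whose members have size at most $r$, where $r\ge2$. Suppose that $p\in(0,1)$ satisfies
\begin{equation}\label{eq:small}
\sum_{F\in\cF}p^{|F|}\le\frac12 .
\end{equation}
Then for every finite field and every $n\ge|V|+90r^4p^{-2r/3}$ there is a linear array code of length $n$ with $\ell\le n!$ and pattern $\cF$ whose rate satisfies
\begin{align}
R&\ge p/180,\label{eq:low}\\
R&\ge1-30\log_2(1/p).\label{eq:high}
\end{align}
\end{theorem}

Fix $q$ and let $R(\cF)$ be the supremum, over all $n$ and $\ell$, of the rates of array codes with pattern $\cF$. The \emph{expectation threshold} $\theta(\cF)$ of Kahn and Kalai \cite{KK} is the largest $p$ for which there is a family $\cG$ of subsets of $V$ such that $\sum_{G\in\cG}p^{|G|}\le1/2$ and every member of $\cF$ contains a member of $\cG$. Using the theorem of Park and Pham \cite{PP}, we obtain the following estimate.

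\begin{corollary}\label{cor:KK}
There is an absolute constant $C$ such that every pattern whose members have size at most $r$, $r\ge2$, satisfies
$$
\theta(\cF)/180\le R(\cF)\le C\,\theta(\cF)\log r .
$$
\end{corollary}

In Section \ref{sec:dist} we add a prescribed minimum distance to these codes, and in Section \ref{sec:lcc} we apply them to local correction of errors.

\vspace*{.05in}
\nd{\sc Remarks:}\\
1. {\sc On the scope of the result}. Theorem \ref{thm:main} does not assert that \eqref{eq:TB} is tight for scalar codes or for node availability. It shows that any argument improving \eqref{eq:TB} by more than a constant factor in those models must fail for symbol availability. For example, the redundancy $t/r$ required in \cite{BK} drops to $O((\log t)/r)$.

\vspace*{.05in}\nd 2. {\sc On the cost of the construction}. The codes in Theorems \ref{thm:main} and \ref{thm:gen} are given by explicit parity checks with coefficients $0$ and $1$. To recover an entry, each node of a recovering set transmits one field element. For fixed $r$ and growing $t$ the length can be $(1+o(1))rt$, which is asymptotically the smallest possible. On the other hand, the columns are very long, and a node may have to read many of its entries to compute the element that it sends. The constants have not been optimized.

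\vspace*{.05in}\nd 3. {\sc On sets of different sizes}. The proof of Theorem \ref{thm:main} covers disjoint recovering sets of arbitrary sizes $r_1,\dots,r_t$. The inequality $R\le B$ and, for all large $n$, the estimates \eqref{eq:main} hold with $B=\int_0^1\prod_j(1-u^{r_j})\,du$.

\vspace*{.05in}\nd 4. {\sc On related work}. For message symbols, the exponent $1/r$ goes back to Katz and Trevisan \cite{KT}. It is known that large columns help in recovering message symbols; see the private information retrieval (PIR) schemes with short queries in \cite{BIK} and the PIR array codes in \cite{BE}. Our parity checks use the principle of coded caching \cite{MN}: one sum serves many requests if each requester knows all the other summands. Locally decodable codes built from group actions appear in \cite{Efr}. We apply the caching principle recursively, letting short recovering sets play the part of the caches. In each step the size of the sets doubles and their number is roughly squared, and the losses in rate form a convergent series.

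\section{An Upper Bound on the Rate of Array Codes}
Keep each element of $V$ independently with probability $u$, and let $\mu(u)$ be the probability that the resulting set contains a member of $\cF$. Put
$$
B(\cF)=\int_0^1(1-\mu(u))\,du .
$$
The next lemma is the random ordering argument of \cite{TB}, stated for arrays.

\begin{lemma}\label{lem:upper}
Every array code with pattern $\cF$, linear or not, has rate at most $B(\cF)$.
\end{lemma}
\begin{IEEEproof}
Give the nodes independent labels $\tau_1,\dots,\tau_n$, uniform on $[0,1]$. Call an entry of column $i$ \emph{free} if none of its sets $\varphi(F)$ consists entirely of nodes with labels less than $\tau_i$. Going through the columns in the order of their labels, we see that a codeword is determined by its free entries. Hence $\log_q|\cC|$ is at most the number of free entries. Given $\tau_i=u$, an entry of column $i$ is free with probability $1-\mu(u)$, so the expected number of free entries is $n\ell B(\cF)$.
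\end{IEEEproof}

We will need three facts about the integral.

\begin{lemma}\label{lem:est}
(a) If $\cF$ consists of $t$ disjoint sets of size $r$, then $B(\cF)=B(r,t)$.

(b) If the members of $\cF$ are pairwise disjoint and \eqref{eq:small} holds with equality, then
$$
B(\cF)\le2.22\,p,\qquad 1-B(\cF)\ge0.39\,(1-p).
$$

(c) For any pattern, $B(\cF)\le2p_c$, where $\mu(p_c)=1/2$.
\end{lemma}
\begin{IEEEproof}
(a) Here $B(\cF)=I_t:=\int_0^1(1-u^r)^tdu$. We have $I_0=1$, and integration by parts gives $I_t=tr(I_{t-1}-I_t)$. Thus $I_t=I_{t-1}(1+\frac1{tr})^{-1}$.

(b) For $u\ge p$ we have $\sum_Fu^{|F|}\ge u/(2p)$, and so
$$
1-\mu(u)=\prod_{F\in\cF}(1-u^{|F|})\le e^{-u/(2p)}\le e^{-1/2}.
$$
Therefore $B(\cF)\le p+2pe^{-1/2}$ and $1-B(\cF)\ge(1-p)(1-e^{-1/2})$.

(c) The union of $j$ independent random sets of density $p_c$ is a random set of density at most $jp_c$. Hence $1-\mu(u)\le2^{-j}$ for $u\ge jp_c$, and $B(\cF)\le p_c\sum_{j\ge0}2^{-j}$.
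\end{IEEEproof}

\section{A Lower Bound on the Rate of Array Codes: Proof of Theorem \ref{thm:gen}}

\subsection{Codes defined by permutation groups}\label{sec:groups}
Let $\Lambda$ be a set of $n$ elements, called \emph{slots}, with $V\subset\Lambda$. Fix a nonempty set $A\subset\Lambda\setminus V$ and a list $\cH$ of groups of permutations of $\Lambda$. These data define a code $\cC(A,\cH)$ as follows.

There is one variable $x_\pi\in\ff_q$ for each of the $n!$ bijections $\pi:\Lambda\to[n]$. The variables satisfy the parity checks
\begin{equation}\label{eq:check}
\sum_{h\in H}x_{\pi h}=0\quad\text{for all }\pi\text{ and all }H\in\cH,
\end{equation}
where $\pi h$ denotes composition. A copy of $x_\pi$ is stored on every node of $\pi(A)$, and nothing else is stored. Every node thus holds $\ell=|A|(n-1)!\le n!$ symbols.

Call a set $U\subset\Lambda$ \emph{sufficient} if, for every $\pi$, the equations \eqref{eq:check} imply an expression for $x_\pi$ as a linear combination of the variables stored on the nodes $\pi(U)$. Every set that meets $A$ is sufficient, and so is every superset of a sufficient set.

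\begin{lemma}\label{lem:code}
(a) The code $\cC(A,\cH)$ has dimension at least $(1-\kappa)n!$ and rate at least $(1-\kappa)/|A|$, where
$$
\kappa=\sum_{H\in\cH}\frac1{|H|}.
$$

(b) Let $U\subset\Lambda$ and $H\in\cH$. If $h(U)$ is sufficient for every $h\in H$ other than the identity, then $U$ is sufficient.

(c) If every member of $\cF$ is sufficient, then the code has pattern $\cF$.
\end{lemma}
\begin{IEEEproof}
(a) The equation \eqref{eq:check} depends only on the coset $\pi H$, so the group $H$ contributes $n!/|H|$ equations. The solution space therefore has dimension at least $(1-\kappa)n!$. Every variable is stored, so different solutions give different codewords. Finally, $n\ell=|A|\,n!$.

(b) Let $h\in H$, $h\ne1$. The set $h^{-1}(U)$ is sufficient, so $x_{\pi h}$ is a linear combination of the variables stored on the nodes $\pi h(h^{-1}(U))=\pi(U)$. By \eqref{eq:check}, the same is true of $x_\pi=-\sum_{h\ne1}x_{\pi h}$.

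(c) Any entry of column $i$ is a variable $x_\pi$ with $i\in\pi(A)$. Let $\varphi$ be the restriction of $\pi$ to $V$. Its image avoids $i$ because $A\cap V=\emptyset$.
\end{IEEEproof}

All the groups that we use are products of cyclic groups of the following kind. Let $Y_0,\dots,Y_{w-1}$ be disjoint nonempty sets of slots of the same size, with the elements of each set numbered. The \emph{rotation} of these sets sends the $m$th element of $Y_a$ to the $m$th element of $Y_{(a+1)\bmod w}$, for all $a$ and $m$, and fixes the other slots. It has order $w$.

\vspace*{.05in}
\nd{\sc Example:} Let $\cF$ consist of $t$ disjoint pairs, and let $A$ be the union of disjoint sets $A'$ and $A''$ of $w-1$ slots each. For every pair $\{v',v''\}\in\cF$ take the group generated by a cyclic permutation of $\{v'\}\cup A'$ and a cyclic permutation of $\{v''\}\cup A''$. It has order $w^2$, and each of its elements other than the identity moves $v'$ or $v''$ into $A$. By Lemma \ref{lem:code} the code has symbol availability $(2,t)$. For $w=\lceil\sqrt{3t}\,\rceil$ its rate is at least
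$$
\frac{1-t/w^2}{2w-2}\ge\frac1{\sqrt{27t}} .
$$

Treating sets of size $r$ in the same way would require $r$ parts in $A$ and would lose a factor of $r$ in the rate. To avoid this, we split each set into two halves and rotate the halves through auxiliary sets that have already been made sufficient.

For $j\ge2$ write $j'=\lfloor j/2\rfloor$ and $j''=\lceil j/2\rceil$. The cost of the auxiliary sets is bounded by the next lemma, which is proved at the end of the section.

\begin{lemma}\label{lem:sum}
Let $K\ge1$, $0<z<1$ and $w_j=\lceil Kj^2z^{-j}\rceil$. Then $w_{j'}w_{j''}\ge K^2z^{-j}$ for all $j\ge2$, and
$$
\sum_{j\ge2}\frac{2(w_j-1)}{w_{j'}w_{j''}}<\frac{22}K .
$$
\end{lemma}

\subsection{Proof of the bound \eqref{eq:low}}\label{sec:low}
Put $w_j=\lceil45j^2p^{-j}\rceil$ and $J=\lceil r/2\rceil$. For each $j=1,\dots,J$ reserve two \emph{batches of level} $j$. Each batch consists of $w_j-1$ sets of $j$ slots, called \emph{blocks}. All the blocks are disjoint from each other and from $V$. There is room for them in $\Lambda$, because $J\le2r/3$ and
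$$
\sum_{j=1}^J2j(w_j-1)\le90J^4p^{-J}\le90r^4p^{-2r/3}.
$$
Let $A$ be the union of the blocks of level $1$, so that $|A|\le90/p$.

The list $\cH$ contains one group $H_U$ for every set $U$ that is a block of level at least $2$ or a member of $\cF$.

If $|U|=1$, let $H_U$ be generated by the rotation of $U$ and the blocks of the first batch of level $1$. Its order is $w_1$.

If $|U|=j\ge2$, split $U$ into sets $U'$ and $U''$ of sizes $j'$ and $j''$. Let $g'$ be the rotation of $U'$ and the blocks of the first batch of level $j'$. Let $g''$ be the rotation of $U''$ and the blocks of the second batch of level $j''$. These batches exist because $j''\le J$, and their blocks are disjoint from $U$ because $U$ lies in $V$ or is a block of a higher level. The permutations $g'$ and $g''$ move disjoint sets of slots, so they generate a group $H_U$ of order $w_{j'}w_{j''}$.

We claim that all the blocks and all the members of $\cF$ are sufficient, and we argue by induction on their size. Blocks of level $1$ lie in $A$. If $U\in\cF$ is a singleton, every $h\ne1$ in $H_U$ moves it into $A$, and Lemma \ref{lem:code}(b) applies. Now let $|U|=j\ge2$ and $h=(g')^a(g'')^b\ne1$. If $(g')^a\ne1$, then $h(U')$ is a block of level $j'$. Otherwise $(g'')^b\ne1$, and $h(U'')$ is a block of level $j''$. In both cases $h(U)$ contains a block of size less than $j$, so it is sufficient. By Lemma \ref{lem:code}(b), $U$ is sufficient. This proves the claim, and hence the code has pattern $\cF$.

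By Lemma \ref{lem:sum} with $K=45$ and $z=p$, the blocks contribute less than $22/45$ to $\kappa$. For $F\in\cF$ we have $|H_F|\ge45p^{-|F|}$, so by \eqref{eq:small} the members of $\cF$ contribute at most $1/90$. Thus $\kappa\le1/2$, and
$$
R\ge\frac1{2|A|}\ge\frac p{180}.
$$
This proves \eqref{eq:low}. \hfill\qed

\subsection{Proof of the bound \eqref{eq:high}}\label{sec:high}
To obtain a rate close to $1$, we store each variable only once and replace the copies by parity checks of large weight.

Let $\lambda=\log_2(1/p)$. We may assume that $\lambda<1/30$, since otherwise \eqref{eq:high} is trivial. Put $\beta=\lfloor1/\lambda\rfloor\ge30$. Then
\begin{equation}\label{eq:beta}
p^\beta\ge\frac12,\qquad\frac1{\beta+1}<\lambda,\qquad\frac1\beta\le\frac{4\lambda}3 .
\end{equation}
In this construction a set of level $j$ has $(2j-1)\beta$ slots.

Every $F\in\cF$ satisfies $p^{|F|}\le1/2$, so $|F|\ge\beta$. Let $j(F)\ge1$ be the largest $j$ such that $(2j-1)\beta\le|F|$, and choose a subset $\tilde F\subset F$ of level $j(F)$. Since $|F|<(2j(F)+1)\beta$, we have $p^{|F|}\ge2^{-2j(F)-1}$. Hence \eqref{eq:small} gives
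\begin{equation}\label{eq:four}
\sum_{F\in\cF}4^{-j(F)}\le1 .
\end{equation}

Put $w_j=2j^24^j$ and $J=\lceil\frac12\max_Fj(F)\rceil$. Let $A=\{o\}$, where $o$ is a slot outside $V$. For each $j=1,\dots,J$ reserve two batches of $w_j-1$ blocks of level $j$, with all the blocks disjoint from each other and from $V\cup A$. To see that there is room, note that every block has at most $r$ slots, that $J\le r$, and that $J\le\frac r{4\beta}+\frac34$. By \eqref{eq:beta},
$$
4^J\le2^{3/2}\,2^{r/(2\beta)}\le3p^{-2r/3}.
$$
So the blocks and the slot $o$ take up at most $2Jw_Jr\le12r^4p^{-2r/3}$ slots.

The list $\cH$ contains one group $H_U$ for every set $U$ that is a block or one of the sets $\tilde F$.

If $U$ has level $1$, let $H_U$ be generated by a cyclic permutation of the $\beta+1$ slots of $U\cup\{o\}$. Every $h\ne1$ in this group moves some slot of $U$ to $o$, so $U$ is sufficient.

If $U$ has level $j\ge2$, split it into sets $U^0,U',U''$ of levels $1,j',j''$. This is possible because
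$$
1+(2j'-1)+(2j''-1)=2j-1.
$$
Let $g^0$ be a cyclic permutation of $U^0\cup\{o\}$, and define $g'$ and $g''$ as in Section \ref{sec:low}. These three permutations move disjoint sets of slots, so they generate a group $H_U$ of order $(\beta+1)w_{j'}w_{j''}$. For $h\ne1$ in $H_U$, the set $h(U)$ contains the slot $o$, a block of level $j'$, or a block of level $j''$. By induction on the level and Lemma \ref{lem:code}(b), $U$ is sufficient. In particular all the sets $\tilde F$ are sufficient, and the code has pattern $\cF$.

It remains to estimate $(\beta+1)\kappa$. The blocks of level $1$ contribute $2(w_1-1)=14$. By Lemma \ref{lem:sum} with $K=2$ and $z=1/4$, the other blocks contribute less than $11$. Each set $\tilde F$ contributes at most $4\cdot4^{-j(F)}$, so by \eqref{eq:four} these sets contribute at most $4$ in total. Therefore
\begin{equation}\label{eq:29}
R\ge1-\frac{29}{\beta+1}\ge1-29\lambda .
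\end{equation}
This proves \eqref{eq:high}. Of the two codes constructed, the one with the larger rate satisfies both \eqref{eq:low} and \eqref{eq:high}, which completes the proof of Theorem \ref{thm:gen}. \hfill\qed

\subsection{Comparing the upper and lower bounds}
\nd{\em Proof} of Theorem \ref{thm:main}: The upper bound follows from Lemmas \ref{lem:upper} and \ref{lem:est}(a). For the construction, let $\cF$ be any pattern of disjoint sets, and choose $p$ so that \eqref{eq:small} holds with equality. For $t$ sets of size $r$ this gives $p=(2t)^{-1/r}$, and the condition on $n$ in Theorem \ref{thm:gen} becomes the one stated. By \eqref{eq:low} and Lemma \ref{lem:est}(b),
$$
R\ge\frac{B(\cF)}{180\cdot2.22}\ge\frac{B(\cF)}{400}.
$$
If $p\ge1/2$, then $\log_2(1/p)\le2(1-p)$, and \eqref{eq:high} gives $1-R\le60(1-p)$. For $p<1/2$ the last inequality is trivial. Using Lemma \ref{lem:est}(b) again, we get $1-R\le160(1-B(\cF))$. \hfill\qed

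\nd{\em Proof} of Corollary \ref{cor:KK}: Let $\cG$ be a family that attains $\theta(\cF)$. It does not contain the empty set, and we may discard its members of size greater than $r$. A code with pattern $\cG$ also has pattern $\cF$, so the lower bound follows from \eqref{eq:low}.

The Park--Pham theorem \cite{PP} states that $p_c\le C_0\,\theta(\cF)\log r$ for every pattern whose members have size at most $r$, $r\ge2$, where $C_0$ is an absolute constant. Together with Lemmas \ref{lem:upper} and \ref{lem:est}(c), this gives the upper bound. \hfill\qed

\nd{\em Proof} of Lemma \ref{lem:sum}: Since $j'+j''=j$, we have
$$
w_{j'}w_{j''}\ge K^2(j'j'')^2z^{-j},
$$
which gives the first claim. Also $w_j-1\le Kj^2z^{-j}$, so the $j$th term of the series is at most $\frac2K\big(\frac1{j'}+\frac1{j''}\big)^2$. Separating even and odd values of $j$, we obtain
\begin{align*}
\sum_{j\ge2}\Big(\frac1{j'}+\frac1{j''}\Big)^2
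&=\sum_{i\ge1}\frac4{i^2}+\sum_{i\ge1}\Big(\frac1i+\frac1{i+1}\Big)^2\\
&=4\zeta(2)+\big(2\zeta(2)+1\big)<11,
\end{align*}
and the second claim follows. \hfill\qed

\section{Codes with Prescribed Minimum Distance}\label{sec:dist}
Let $1\le d\le n$ and $s=n-d+1$. By the Singleton bound and Lemma \ref{lem:upper}, an array code with pattern $\cF$ and distance $d$ has rate at most $\min\{B(\cF),s/n\}$. In view of Lemma \ref{lem:est}(b), the next theorem shows that for disjoint recovering sets and large $n$ this is tight up to an absolute constant factor.

\begin{theorem}\label{thm:dist}
Under the assumptions of Theorem \ref{thm:gen}, for every $d\in[n]$ there is a linear array code of length $n$ with pattern $\cF$, distance at least $d$, and rate at least
$$
\max\Big\{\frac1{800}\min\Big\{p,\frac sn\Big\},\ \frac sn\Big(1-30\log_2\frac1p\Big)\Big\}.
$$
\end{theorem}
\begin{IEEEproof}
Let $\cC=\cC(A,\cH)$ have dimension $k$. For any permutation $\sigma$ of $[n]$, the substitution $x_\pi\mapsto x_{\sigma\pi}$ preserves the system \eqref{eq:check}. Hence the restriction of $\cC$ to a set of $m$ nodes has a dimension $\rho(m)$ that depends only on $m$. The function $\rho$ is nondecreasing, $\rho(0)=0$, and $\rho$ is concave by submodularity of rank.

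Suppose that $k'=\rho(s)-n$ is positive, and choose a subspace of $\cC$ of dimension $k'$ uniformly at random. Fewer than $2^nq^{k-\rho(s)}$ nonzero codewords vanish on some set of $s$ nodes, and each of them lies in the subspace with probability at most $q^{k'-k}$. Since $2^nq^{-n}\le1$, some subspace contains none of them. This subcode has distance at least $d$, and it inherits the pattern. It remains to bound $\rho(s)$. We use the fact that $n\ge90r^4$.

Take the code of Section \ref{sec:low}, and let $m=\lceil n/|A|\rceil\le2n/|A|$. The fraction of variables that are not stored on any of $m$ given nodes is at most $(1-m/n)^{|A|}\le1/e$. Hence $\rho(m)\ge(1/2-1/e)n!>n!/8$. By monotonicity and concavity,
$$
\rho(s)\ge\frac{n!}8\min\Big\{1,\frac{s|A|}{2n}\Big\}\ge10n .
$$
Thus $k'\ge0.9\rho(s)$. Dividing by $|A|\,n!$ and using $|A|\le90/p$, we get the first estimate.

If $\lambda=\log_2(1/p)<1/30$, take the code of Section \ref{sec:high}. By \eqref{eq:29} and concavity, $\rho(s)\ge\frac sn(1-29\lambda)n!$. Condition \eqref{eq:small} implies that $\lambda\ge1/r$, so $\frac sn\lambda\,n!\ge n$. Therefore $k'\ge\frac sn(1-30\lambda)n!$, which is the second estimate.
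\end{IEEEproof}

\section{Local Correction of Errors}\label{sec:lcc}
Say that an array code is \emph{entrywise $(r,\delta)$-correctable} if there is a randomized decoder with the following property. Given the position of an entry and an array that differs from a codeword in at most $\delta n$ columns, it reads at most $r$ columns and returns this entry of the codeword with probability at least $2/3$.

\begin{corollary}\label{cor:lcc}
(a) For every $r\ge2$ and all large $n$ there is a binary linear array code of length $n$ and rate at least $n^{-1/r}/180$ that is entrywise $(r,\frac1{7r})$-correctable.

(b) For every $\epsilon\in(0,1)$ there is $\delta>0$ such that for all large $n$ there is a binary linear array code of length $n$ and rate at least $1-\epsilon$ that is entrywise $(r,\delta)$-correctable with $r=\lceil80\epsilon^{-1}\log_2n\rceil$.
\end{corollary}

The decoder here returns a single entry. If a whole column must be returned, then two-query zero-error codes with constant $\delta$ have rate $O((\log n)/n)$ \cite{BGT}, and the high-rate codes of \cite{KMRS} use $\exp(O(\sqrt{\log n\log\log n}))$ queries.

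\begin{IEEEproof}
In both parts let $V$ be the union of $t=\lfloor n/(2r)\rfloor$ disjoint sets $V_1,\dots,V_t$ of size $r$.

(a) Apply Theorem \ref{thm:gen} to $\cF=\{V_1,\dots,V_t\}$ with $p=n^{-1/r}$. The condition on the length holds for large $n$. The decoder uses one of the $t$ recovering sets, chosen at random. At most $n/(7r)\le t/3$ of them contain a corrupted column.

(b) Choose $\gamma\in(0,1/2)$ whose binary entropy is at most $\epsilon/500$, and put $\delta=\gamma/18$ and $b=\lfloor\gamma r/2\rfloor$. Let $\cF$ consist of all the sets of size $r'=r-2b\ge r/2$ that lie inside one of the $V_j$. Then
$$
|\cF|=t\binom r{2b}\le t\,2^{\epsilon r/500}\le\frac{n^{1.2}}2,
$$
so \eqref{eq:small} holds with $p=n^{-1.2/r'}$. Theorem \ref{thm:gen}, applied with $r'$ in place of $r$, requires a length of at most $n/2+90r^4n^{0.8}$, which is less than $n$ for large $n$. By \eqref{eq:high}, the redundancy is at most $36(\log_2n)/r'<\epsilon$.

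The decoder picks $j$ at random and reads the columns $\varphi(V_j)$. It finds a codeword that disagrees with them in at most $b$ columns, if there is one, and returns the required entry of that codeword. If at most $b$ of the columns read are corrupted, then this codeword agrees with the true one in at least $r'$ of them. These columns form a recovering set, so the answer is correct. At most $2\delta n/(\gamma r)=n/(9r)\le t/3$ of the sets $\varphi(V_j)$ contain more than $b$ corrupted columns, and the claim follows.
\end{IEEEproof}

\end{document}
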